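# The Least Possible Discrepancy over Hölder Subgraphs in the Square, with Bounds in Higher Dimensions

Claude

*Autonomous unpublished manuscript*

**Summary.** Let $P$ be the uniform law on the cube $I^d$, $d\ge2$. Consider the parts of $I^d$ lying under the graphs of functions in a Hölder ball of order $\alpha$. Let $D_n$ be the least value of $n\sup|P_n-P|$ over this class when the $n$ equally weighted points can be placed at will. Dudley found that $D_n$ has exponent $(d-1)/(d-1+\alpha)$ if $\alpha<d-1$. We ask what happens for smoother graphs.

For $d=2$ the exponent is found for every $\alpha$. If $\alpha\le2$ then $D_n$ has order $n^{1/(1+\alpha)}$, while

$$D_n=n^{\frac16+\frac1{3\alpha}+o(1)}\qquad\text{if }\alpha>2 .$$

For every $d\ge2$, the upper and lower exponents of $D_n$ tend to $(d-1)/(2d+2)$ as $\alpha\to\infty$. These new exponents are due to graphs that leave the cube, and are forced by a layer of height $n^{-1/(d+1)}$ along its floor.

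## 1. Introduction

Write points of $\mathbb R^d$ as $(x,y)$ with $x\in\mathbb R^{d-1}$. Given $\alpha>0$, let $\beta$ be the largest integer strictly below $\alpha$. Let $\|f\|_\alpha$ be the largest supremum norm of a derivative of $f$ of order at most $\beta$, plus the largest $(\alpha-\beta)$-Hölder constant of a derivative of order $\beta$. With $I=[0,1]$, put

$$A_f=\{(x,y)\in I^d:\ y\le f(x)\},\qquad \mathcal C(\alpha,d,K)=\{A_f:\ \|f\|_\alpha\le K\}.$$

These are the classes of Dudley (1982). The values of $f$ need not lie in $I$, so a graph may pass through the floor $y=0$. Let $P$ be Lebesgue measure on $I^d$ and

$$D_n=\inf_{P_n}\ n\sup\{|(P_n-P)(A)|:\ A\in\mathcal C(\alpha,d,K)\},$$

where $P_n$ runs over all averages of $n$ point masses in $I^d$. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ may depend on $\alpha,d,K$ and $\varepsilon$, but not on $n$.

Theorem 1 of Dudley (1982), proved by a method of Bakhvalov (1959), gives $D_n\gtrsim n^{(d-1)/(d-1+\alpha)}$ for $\alpha<d-1$. By his Theorem 2, independent uniform points attain this up to logarithms. For $\alpha>d-1$ the central limit theorem holds, so such points give only $n^{1/2}$, while the lower exponent tends to $0$ as $\alpha$ grows. Do well placed points still attain it?

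**Theorem 1.** *Let $d=2$ and $K>0$. If $0<\alpha\le2$, then $D_n\asymp n^{1/(1+\alpha)}$. If $\alpha>2$, then for every $\varepsilon>0$,*

$$n^{\frac16+\frac1{3\alpha}-\varepsilon}\lesssim D_n\lesssim n^{\frac16+\frac1{3\alpha}+\varepsilon}.$$

Thus in the plane Dudley's exponent remains correct past the threshold $\alpha=1$ of the central limit theorem, and fails exactly when $\alpha>2$.

**Theorem 2.** *Let $d\ge2$, $K>0$ and $\alpha>0$.*

(a) *For every $\varepsilon>0$, $D_n\gtrsim n^{\frac{d-1}{2d+2}-\varepsilon}$. If $\alpha>\max(2,d-1)$, then $D_n\lesssim n^{\frac{d-1}{2d+2}+\frac1\alpha}$.*

(b) *If only functions with $0\le f\le1$ are admitted in the definition of $D_n$, then $D_n\asymp n^{(d-1)/(d-1+\alpha)}$.*

*Remarks.* Part (b) is elementary. It is included to show where the new exponents come from. Points on vertical lines are optimal as long as the graph stays in the cube. A graph crossing the floor detects those lines, so they must be abandoned near the floor, and graphs running along the floor then detect whatever replaces them.

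For all half-spaces the discrepancy is at least of order $n^{(d-1)/2d}$ (Alexander, 1990; see Beck and Chen, 1987, for other rotation invariant families). By Theorem 2(a), very smooth subgraphs have a strictly smaller, but positive, exponent. For plane convex sets the exponent is $1/3$ (Schmidt, 1975; Beck, 1988), as at $\alpha=2$ here. Other intermediate exponents occur in mean square for copies of one convex body (Brandolini and Travaglini, 2021; Beretti, 2024). Those families are finite dimensional. I know of no earlier lower bound for $\mathcal C(\alpha,d,K)$ with a larger exponent than Bakhvalov's method gives.

The exact exponent for $d\ge3$ and finite $\alpha>d-1$ is not determined here.

The lower bound in Theorem 1 adds up absolute discrepancies along many short arcs, so it needs an $L^1$ estimate. Write $e(s)=e^{2\pi is}$, and call the support of a Fourier transform the *spectrum*. Let $U_t$ be the operator on $\mathbb R^2$ with Fourier multiplier $e(t\eta^2/\xi)$, where $(\eta,\xi)$ is dual to $(x,y)$.

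**Theorem 3.** *Let $J$ be a bounded interval of positive length and $\varepsilon>0$. If $\Lambda\ge1$ and $g$ is a Schwartz function with spectrum in $\{\Lambda/2\le\xi\le2\Lambda,\ |\eta|\le2\xi\}$, then*

$$\|g\|_1\le C(J,\varepsilon)\,\Lambda^\varepsilon\int_J\|U_tg\|_1\,dt .$$

For the wave group, the local smoothing theorem of Guth, Wang and Zhang (2020) gives by duality such an inequality in $L^p$, $4/3\le p\le2$. That argument does not reach $p=1$, and their theorem will not be used.

The upper bounds are proved in Sect. 2, Theorem 3 in Sects. 3–4, and the new lower bounds in Sect. 5. Throughout, $n$ may be assumed large.

## 2. Proof of the Elementary Cases and the Upper Bounds

Bakhvalov's argument works for every $\alpha$. Let $j=\lfloor cn^{1/(d-1+\alpha)}\rfloor$ with $c$ small, and divide $I^{d-1}$ into $j^{d-1}$ equal cubes. Over each put a smooth nonnegative bump enclosing volume $1/(2n)$. Every sum of some of these bumps has norm at most $K$ and values in $I$. Each bump region has $|P_n-P|\ge1/(2n)$, and at least half have the same sign. Hence $D_n\gtrsim j^{d-1}$, also in the setting of Theorem 2(b).

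Conversely, use on each small cube a product Gauss–Legendre rule exact in degree $\beta$. This gives $O(j^{d-1})$ nodes $x_i$ with weights $\omega_i>0$, which integrate $f$ with error $O(j^{-\alpha})$. Put $\lfloor n\omega_i\rfloor$ equally spaced points on $\{x_i\}\times I$, and the remaining points anywhere. If $0\le f\le1$, the count in $A_f$ differs from $nP(A_f)$ by $O(j^{d-1}+nj^{-\alpha})$. This proves Theorem 2(b).

For $d=2$ and $\alpha\le2$, use the midpoint rule. It suffices to show that it integrates $\bar f=f^+-(f-1)^+$ with error $O(j^{-\alpha})$. This is clear for $\alpha\le1$. For $1<\alpha\le2$, the piecewise linear interpolant $p$ of $f$ with mesh $1/j$ is within $O(j^{-\alpha})$ of $f$, and the measure $p''$ has total variation $O(j^{2-\alpha})$. Now $(p^+)''\ge-|p''|$ and $(p^+)'$ is bounded, so $(p^+)''$ also has total variation $O(j^{2-\alpha})$. The same holds for $(p-1)^+$. The midpoint error is therefore $O(j^{-2}j^{2-\alpha})$, proving Theorem 1 for $\alpha\le2$.

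For the rest of this section let $\alpha>\max(2,d-1)$, and put

$$\zeta=\frac{d-1}\alpha,\qquad \tau\asymp n^{-1/(d+1)},\qquad \Gamma=\tau^{-(d-1)/2-\zeta}.$$

We have

$$n\tau^{2-2\zeta}\asymp\Gamma^2,\qquad \Gamma/n\le\tau^2,\qquad (n/\Gamma)^\zeta\lesssim\Gamma,\qquad n\tau^\alpha\lesssim\Gamma. \tag{2.1}$$

The last two relations reduce to $(1-\zeta)(d-1-2\zeta)\ge0$ and $(\alpha-2)(2\alpha-d+1)\ge0$.

**(2.2) Lemma.** *Take finitely many independent random points of $I^d$, each allowed to be absent, and let $Z(f)$ be the number in $A_f$. Suppose that $R\ge1$ and that, whenever $\|f\|_\alpha\le K+2$,*

$$|EZ(f)-nP(A_f)|\lesssim R\Gamma,\qquad \operatorname{Var}Z(f)\lesssim R^2n\tau^2 .$$

*Then $D_n\lesssim R\Gamma\log^2n$.*

*Proof.* Let $\delta$ decrease dyadically from $\tau^2$ to about $\Gamma/n$. By rounding local Taylor coefficients, the ball $\|f\|_\alpha\le K+1$ has a $\delta$-net in the supremum norm on $I^{d-1}$ with log-cardinality $O(\delta^{-\zeta}\log n)$. Let $f_\delta$ be a nearest element to $f$.

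Each of $Z(f_\delta)-Z(f_{2\delta})$ and $Z(f_\delta\pm\delta)-Z(f_\delta)$ is a sum of independent variables bounded by $1$. Its variance is at most

$$EZ(f_\delta+3\delta)-EZ(f_\delta-3\delta)\lesssim Rn\delta .$$

Apply Bernstein's inequality, a union bound and (2.1). In some realization, all these differences, and all $Z(f_{\tau^2})$, are within $O(R\Gamma\log n)$ of their means.

Sum over $\delta$, and use $Z(f_\delta-\delta)\le Z(f)\le Z(f_\delta+\delta)$ at the last level. This gives $|Z(f)-nP(A_f)|\lesssim R\Gamma\log^2n$. The case $f=1$ shows that adding or deleting that many points leaves exactly $n$. Q.E.D.

Choose a smooth $\Psi$ with $0\le\Psi'\le1$ and $\Psi(y)=y$ for $y\le0$, which is constant for $y\ge3$. The value $\Psi(3)\in[1,2]$ can be prescribed, with bounds on the derivatives independent of it. Split $nP$ into three parts, with densities

$$n\Psi'(y/\tau),\qquad n\Psi'((1-y)/\tau),\qquad n\Phi'(y),$$

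where $\Phi'(y)=1-\Psi'(y/\tau)-\Psi'((1-y)/\tau)$ and $\Phi(0)=0$. Call these the floor, the ceiling and the bulk. They will be sampled independently. The ceiling reduces to the floor by reflection and complementation, with a larger $K$.

*The bulk.* Use the product Gauss–Legendre rule with $q$ nodes per coordinate on cubes of side $\asymp\tau n^{-\varepsilon}$. On each cube replace $f$ by its Taylor polynomial $p$, with error $O(\tau^\alpha)$. The derivatives of $\Phi(p)$ of order $2q$ are $O(\tau^{-2q})$. So for a large fixed $q$,

$$n\Big|\sum_i\omega_i\Phi(f(x_i))-\int_{I^{d-1}}\Phi(f)\,dx\Big|\lesssim n\tau^\alpha+1\lesssim\Gamma .$$

On $\{x_i\}\times I$, cut the measure $n\omega_i\,d\Phi(y)$ into consecutive pieces of mass $1$ and one last piece of smaller mass. Draw one point from each piece, the last being present with probability equal to its mass. At most two points on each line contribute to the variance, which is thus $O(n^{d\varepsilon}n\tau^2)$.

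*The floor, for Theorem 2(a).* The change of variable $y\mapsto\tau\Psi(y/\tau)$ turns the floor into $n$ times Lebesgue measure on a slab. It turns $f$ into $g=\tau\Psi(f/\tau)$.

Divide the slab into columns over cubes $Q$ of side $\asymp\tau$. Divide each column into boxes of mass $1$, hence of height $\asymp\tau^2$, and one last box. Sample as before. The mean is now exact.

For a full box, let $h(x)$ be the fraction of its vertical segment over $x$ lying under $g$. With $x,x'$ independent and uniform in $Q$, the box contributes variance

$$Eh(x)(1-h(x'))\le Eh(x)(1-h(x))+E|h(x)-h(x')| .$$

So a column contributes $O(1+\tau^{-2}E|g^+(x)-g^+(x')|)$. By Poincaré's inequality the total is

$$O\Big(n\tau^2\Big(1+\tau^{-1}\int|\nabla g^+|\Big)\Big).$$

On a coordinate segment of length $\tau^{1/\alpha}$, $f$ is a polynomial plus a function with derivative $O(\tau^{1-1/\alpha})$. On each of the $O(1)$ intervals where the polynomial is monotone, $g^+$ has variation $O(\tau)$. Hence $\int|\nabla g^+|\lesssim\tau^{1-1/\alpha}$.

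Lemma 2.2 now applies with $R=n^{d\varepsilon}\tau^{-1/(2\alpha)}$. The exponent of $n$ in $R\Gamma$ is

$$\frac{d-1}{2d+2}+\frac{2d-1}{(2d+2)\alpha}+d\varepsilon .$$

For small $\varepsilon$ this proves the upper bound in Theorem 2(a).

For Theorem 1 we must remove the factor $\tau^{-1/(2\alpha)}$. Let $d=2$. The next lemma is a variant of the estimates for polyhedra of Colzani, Gigante and Travaglini (2011).

For $N$ points in $[0,1)^2$, let $Y(\sigma)$ be the supremum of $|\text{count}-N\cdot\text{area}|$ over the subsets $\{a\le x<b,\ y\le\sigma x+c\}$ of the square.

**(2.3) Lemma.** *For $N\ge2$ there is a random set of $N$ points with $Y(0)\lesssim\log^3N$ always, and $EY(\sigma)\lesssim\log^3N$ uniformly in $\sigma\in\mathbb R$.*

*Proof.* Take the points $j\theta$ mod $1$, $1\le j\le N$, with $\theta$ uniform in the square. Move the lines defining one of the above polygons outward or inward by $1/N$, convolve with a smooth probability density supported within radius $1/N$, and periodize. This gives a majorant and a minorant whose integrals differ by $O(1/N)$.

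By the divergence theorem, their Fourier coefficients at $k\ne0$ are

$$\lesssim(1+|k|/N)^{-2}\,|k|^{-1}\sum_u(1+|k\cdot u|)^{-1},$$

where $u$ runs over unit vectors in the three side directions. These bounds have sum $O(\log^2N)$. Also $E|\sum_je(jk\cdot\theta)|\lesssim\log N$. Thus $EY(\sigma)\lesssim\log^3N$. Finally condition on $Y(0)\le2EY(0)$, an event of probability at least $1/2$. Q.E.D.

Put $\gamma=1-1/\alpha>1/2$. For a large integer $m$, let $N=\lceil m^{2\gamma}\rceil$ and $\Psi(3)=1+m^{-2}$. Let $\mathcal G$ consist of the functions $g=\Psi(p+f_0)$ on $I$, where $p$ is any polynomial of degree at most $\beta$ and $\|f_0\|_\alpha$, taken on $I$, is at most a fixed constant. Fix a smooth distribution function $\Theta_0$ of a law on $I$.

**(2.4) Lemma.** *There is a set $\mathcal Z$ of $m^2N$ points of $[0,1)^2$ such that, for all $g\in\mathcal G$ and $\Theta\in\{\Theta_0,\Theta_0^2\}$,*

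$$\Big|\sum_{(x,y)\in\mathcal Z}\Theta(m^2(g(x)-y))-m^2N\int_{I^2}\Theta(m^2(g(x)-y))\,dx\,dy\Big|\lesssim m\log^7m .$$

*Proof.* Write $\ell=\log m$. Put an independent scaled copy of the set of Lemma 2.3 in each of $m^2$ square cells $Q$, and denote its discrepancies by $Y_Q(\sigma)$. Every vertical strip then has discrepancy $O(m\ell^3)$.

Outside the set $\{|p|\le3+\sup|f_0|\}$, the integrand is identically $0$ or $1$ on each of $O(1)$ vertical strips. So it suffices to treat the strip over one of the $O(1)$ component intervals $J$ of that set. At a cost $O(m\ell^3)$, round its endpoints inward to multiples of $m^{-4}$. Let $r$ be its length, and let $E_Q$ be the absolute error contributed by the part of $Q$ over $J$.

First we bound the error in one cell. Where $p$ increases we have $g'\ge-C$, and where $p$ decreases we have $g'\le C$. So any vertical translate of $g$, truncated to the cell $Q$, has variation $O(1/m)$ there. Bracket its subgraph by rectangles on $\lceil N^{1/2}\rceil$ equal strips, and average over the translates. This gives

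$$E_Q\lesssim N^{1/2}\ell^3, \tag{2.5}$$

and the same holds with any subinterval in place of $J$.

Next rescale $J$ to $I$. Then $p$ has bounded coefficients, so $g$ becomes a function $G$ with $\|G\|_\alpha\lesssim1$. Let $\delta_k=2^{-k}/m$ for $0\le k\le k_1$, where $k_1$ is the last index with $\delta_k^\gamma\ge1/m$. For a given $J$, the possible $G$ have a $\delta_k$-net among themselves of log-cardinality $O((1+r\delta_k^{-1/\alpha})\ell)$. Let $G_k$ be a nearest element to $G$, and $g_k$ the corresponding function on $J$. The interpolation inequality for Hölder norms gives $\sup|G'-G_k'|\lesssim\delta_k^\gamma$.

Divide $J$ into $m$ equal intervals $J_i$. Call $(Q,i)$ *active* if the graph of $g_0$ over $J_i$ comes within vertical distance $3/m$ of $Q$. There are $O(m)$ active pairs, and the number $a_Q$ involving a given $Q$ is $O(1/r)$. Let $E_{Q,i}$ be the absolute error from the part of $Q$ over $J_i$.

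On a run of consecutive inactive intervals the integrand is constant in $Q$. So, apart from the two end columns of cells, which cost an extra $O(m\ell^3)$,

$$E_Q\lesssim a_Q\ell^3+\sum_{i\ \rm active}E_{Q,i}.$$

Let $\sigma_{ki}$ be the slope of $g_k$ at the left end of $J_i$, and let $s_k=N\delta_k^\gamma$. Note that $s_0\asymp N^{1/2}$. On $J_i$, $g$ differs from a line of slope $\sigma_{ki}$ by a function of variation $O(\delta_k^\gamma/m)$. Bracketing by two such lines gives

$$E_{Q,i}\le Y_Q(\sigma_{ki})+C_1s_k .$$

For $k=k_1$ we also have $E_{Q,i}\lesssim Y_Q(\sigma_{ki})$. Indeed, the integrand is then $\Theta(u(x)-z)$, with $z=m^2(y-\sigma_{ki}x)$ and $\int_{J_i}|u'|\lesssim1$. Integrating its derivatives in $x$ and $z$, as in the Koksma–Hlawka inequality, writes it as a signed mixture of bounded mass of the indicators defining $Y_Q(\sigma_{ki})$.

Take the first $k$ with $E_{Q,i}>2C_1s_k$, or $k_1$ if there is none. Using (2.5) when $k=0$, we get $E_{Q,i}\lesssim\ell^3\min(Y_Q(\sigma_{ki}),s_k)$. Hence, by (2.5) again,

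$$E_Q\lesssim\ell^3\Big(a_Q+\sum_kV_{Qk}\Big),\qquad V_{Qk}=\min\Big(s_0,\sum_{i\ \rm active}\min(Y_Q(\sigma_{ki}),s_k)\Big).$$

For fixed $(k,J,G_0,G_k)$ the $V_{Qk}$ are independent. They have total mean $O(m\ell^3)$ and are at most $b=\min(s_0,Cs_k/r)$. Chernoff's bound gives

$$\Pr\Big\{\sum_QV_{Qk}>2E\sum_QV_{Qk}+bu\Big\}\le e^{-u}.$$

So in some realization, for all $(k,J,G_0,G_k)$ at once,

$$\sum_QV_{Qk}\lesssim m\ell^3+(s_0+s_k\delta_k^{-1/\alpha})\ell\lesssim m\ell^3 .$$

The last step uses $s_k\delta_k^{-1/\alpha}=N\delta_k^{2\gamma-1}\lesssim m$. Sum over $k$. Q.E.D.

*The floor, for Theorem 1.* Take $m=\lceil n^{1/6}\rceil$, $L=\lceil m^{2/\alpha}\rceil$ and $\tau=Lm^2N/n\asymp m^{-2}$. Over each interval $[j/L,(j+1)/L)$ apply the map

$$(x,y)\mapsto(Lx-j,\ \Psi(y/\tau)).$$

The floor becomes $m^2N$ times Lebesgue measure on $[0,1)\times[0,1+m^{-2}]$. Since $L^{-\alpha}\lesssim\tau$, Taylor's formula shows that $f$ becomes a member of $\mathcal G$.

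Move each point of $\mathcal Z$ upward by $m^{-2}$ times an independent variable with law $\Theta_0$. The same random motion applied to $m^2NP$ gives a measure dominated by the desired one, with a deficit of mass $N$. Add $N$ independent points drawn from the normalized deficit, and map all points back.

By Lemma 2.4 the error in the mean is $O(m\log^7m)$. Subtracting the cases $\Theta_0$ and $\Theta_0^2$ shows that the variance is $O(N+m\log^7m)$. Since $Lm\asymp\Gamma$ and $LN\asymp n\tau^2$, Lemma 2.2 applies with $R=n^\varepsilon$. As $\Gamma\asymp n^{1/6+1/(3\alpha)}$, the upper bound in Theorem 1 follows.

## 3. Lemmas: Maximal Functions and Weights

In this section and the next, $(\eta,\xi,\kappa)$ is dual to $z=(x,y,t)\in\mathbb R^3$. Fix an integer $p\ge1$, and put

$$B=\Lambda^{1/(2p+1)},\qquad T=B^{2p},\qquad\ell=\log\Lambda .$$

Theorem 3 is trivial for bounded $\Lambda$, so let $B$ be large. Implied constants may depend on $p$ and $J$, but exponents denoted by $C$ are absolute.

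Let $|\omega|\le3$ and $\theta\in\{1,B^{-1},\dots,B^{-p}\}$. An *$(\omega,\theta)$-piece* is a Schwartz function with spectrum in

$$|\xi-1|\le1/B,\qquad|\eta|\le2\xi,\qquad|\eta/\xi-\omega|\le2\theta,\qquad|\kappa-\eta^2/\xi|\le1/T .$$

The short range of $\xi$ makes the cone resemble a parabola, a device also used by Guth, Wang and Zhang.

Fix a smooth $\varphi$ supported in $[-1,1]$ with $\sum_{k\in\mathbb Z}\varphi(\cdot-k)=1$. If $\theta>B^{-p}$, let $\theta'=\theta/B$. The *children* $u_k$ of a piece $u$ are its nonzero images under the multipliers $\varphi(\eta/(\theta'\xi)-k)$. They sum to $u$, and $u_k$ is a $(k\theta',\theta')$-piece with $|k\theta'-\omega|\le3\theta$.

Define the norm

$$|z|_{\omega,\theta}=|y+\omega x+\omega^2t|/B+\theta|x+2\omega t|+\theta^2|t| .$$

For $N\ge4$ let $w^N_{\omega,\theta}$ be the probability density proportional to $(1+|z|_{\omega,\theta})^{-N}$. We omit $N$ when it is $4$. When pieces are indexed, their weights carry the same index.

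The Plancherel–Pólya–Nikolskii inequality states that $\|h\|_1\lesssim\|h\|_r$ for $0<r\le1$, if $h$ has spectrum in a ball of bounded radius. Apply it to $a(z-\cdot)u(\cdot)$. It follows that

$$|a*u|^r\lesssim|a|^r*|u|^r \tag{3.1}$$

when $a$ and $u$ both have such spectra. Taking for $a$ a reproducing kernel and changing variables, we get for every $(\omega,\theta)$-piece

$$|u|^r\lesssim|u|^r*w^N_{\omega,\theta}. \tag{3.2}$$

By Jensen's inequality this also holds for $r=2$.

The first lemma is a form of the maximal estimates of Córdoba (1977) and of Mockenhaupt, Seeger and Sogge (1992).

**(3.3) Lemma.** *Let $M_\theta G=\sup_{|\omega|\le3}|G|*w_{\omega,\theta}$. Then*

$$\|M_\theta G\|_{L^2(\mathbb R^3)}\lesssim\ell^2\|G\|_2,\qquad\|M_\theta G(\cdot,0)\|_{L^2(\mathbb R^2)}\lesssim\ell^2\theta\|G\|_2 .$$

*Proof.* Let $v(\omega)$ be an $\mathbb R^2$-valued polynomial of degree at most $2$, with coefficients bounded by $R\ge2$. Suppose each $G(\cdot,s)$ has spectrum in the unit disc, and put $F_\omega=\int_{-1}^1G(\cdot+sv(\omega),s)\,ds$. We claim that

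$$\big\|\sup_{|\omega|\le3}|F_\omega|\big\|_{L^2(\mathbb R^2)}\lesssim\log R\ \|G\|_{L^2(\mathbb R^2\times[-1,1])}. \tag{3.4}$$

At a fixed frequency $(\eta,\xi)$ we have $\hat F_\omega=H(a(\omega))$, where $a=(\eta,\xi)\cdot v$ and $H(u)=\int_{-1}^1\hat G(\eta,\xi,s)e(su)\,ds$. Put $q=(1+a'^2+|a''|)^{1/2}$, so that $|q'|\le q^2$.

On the set where $a'^2\le1+|a''|$, the integral of $q$ is $O(1)$. Elsewhere $q\lesssim|a'|$ and $a$ is at most two-to-one. Both the $L^2$ and the supremum norms of $H$ and $H'$ are controlled by the $L^2(ds)$ norm of $\hat G$. Therefore

$$\int_{-3}^3\big(|H(a)|^2+|H'(a)|^2\big)q\,d\omega\lesssim\int_{-1}^1|\hat G|^2\,ds .$$

Split $F_\omega$ by smooth multipliers into $O(\log R)$ parts $F^k_\omega$ on which $q\asymp2^k$. Then

$$\int\|F_\omega^k\|_2^2\,d\omega\lesssim2^{-k}\|G\|_2^2,\qquad\int\|\partial_\omega F^k_\omega\|_2^2\,d\omega\lesssim2^k\|G\|_2^2 .$$

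The inequality $\sup_\omega|F|^2\lesssim\int(|F|^2+|F||\partial_\omega F|)\,d\omega$ now gives (3.4).

The density $w_{\omega,\theta}$ is dominated by a sum over $i\ge0$, with coefficients $C2^{-i}$, of convolutions of the uniform laws on the three segments with endpoints

$$\pm2^i\theta^{-2}(-2\omega,\omega^2,1),\qquad\pm2^i\theta^{-1}(1,-\omega,0),\qquad\pm2^iB(0,1,0).$$

Also $w_{\omega,\theta}\lesssim w_{\omega,\theta}*\phi*\phi$, for a fixed probability density $\phi(x,y)$ with spectrum in the unit disc. So (3.4) applies to each of the first two averages, while the third does not depend on $\omega$. We obtain

$$\|M_\theta G(\cdot,t)\|_2\lesssim\sum_i2^{-i}(\ell+i)^2\Big(2^{-i}\theta^2\int_{|s|\le2^i\theta^{-2}}\|G(\cdot,t+s)\|_2^2\,ds\Big)^{1/2}.$$

Both assertions follow. Q.E.D.

**(3.5) Lemma.** *Let $u$ be a Schwartz function on $\mathbb R^2$ whose spectrum satisfies the conditions on $(\eta,\xi)$ for an $(\omega,\theta)$-piece, and define its children as above. Suppose $V>0$ and*

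$$V(x+x',y+y')\lesssim(1+|y'+\omega x'|/B+\theta'|x'|)^8\,V(x,y).$$

*Then $\int|u|^2V\asymp\sum_k\int|u_k|^2V$.*

*Proof.* Use the coordinates $X=(\theta'x,(y+\omega x)/B)$. The multipliers producing the children can then be taken uniformly smooth, and supported in discs of bounded radius with bounded overlap.

Multiplying their kernels by $(1+|X|^2)^6$ does not enlarge these supports. Bessel's inequality therefore gives $\sum|u_k|^2\lesssim|u|^2*(1+|X|^2)^{-12}$, which proves one direction.

For the other, fix a Schwartz function $\psi\ne0$ with compact spectrum. By Plancherel's theorem,

$$\|\psi(\cdot-c)u\|_2^2\lesssim\sum_k\|\psi(\cdot-c)u_k\|_2^2 .$$

Integrate against $V(c)\,dc$. Q.E.D.

The hypothesis on $V$ is preserved by reciprocals and finite maxima.

Curvature enters through the next lemma. It is of the Mizohata–Takeuchi type studied by Carbery, Iliopoulou and Wang (2024), and the proof is the classical bilinear $L^4$ argument.

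**(3.6) Lemma.** *For a piece $u$ with children $u_k$, any measurable $V\ge0$ on $\mathbb R^3$, and any fixed $N\ge4$,*

$$\int|u|^2V\lesssim\ell\sum_k\int|u_k|^2\,(V^2*w_k^N)^{1/2}.$$

*Proof.* Take $\theta'(x+2\omega t)$, $(y+\omega x+\omega^2t)/B$ and $\theta'^2t$ as new coordinates $x,y,t$, and remove the factor $e(By)$. Put $j=k-\omega/\theta'$, so that $|j|\le3B$. The spectrum of $u_k$ now lies in

$$|\xi|\le1,\qquad|\eta-j|\lesssim1,\qquad|\kappa-b(\eta,\xi)|\le1,\qquad\text{where }b=\frac{\eta^2}{1+\xi/B}.$$

Its norm is comparable to $|x+2jt|+|y-j^2t/B|+|t|$.

The Whitney decomposition partitions the pairs of indices into products $F\times F'$ of blocks of a common dyadic length $L\lesssim B$. The two blocks are at distance $\asymp L$, or at distance $O(1)$ if $L=1$. Each index occurs in $O(\ell)$ products. With $u_F=\sum_{k\in F}u_k$, we have $|u|^2\le\sum|u_Fu_{F'}|$.

Fix one product and a value $j$ belonging to $F$, and put

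$$\|z\|=|x+2jt|+|y-j^2t/B|+L|t| .$$

Up to a constant, this dominates the norms of all children in $F\cup F'$. Its unit ball $\mathcal B$ has volume $\asymp1/L$. Let $\psi$ be a fixed even Schwartz function of $(x+2jt,\ y-j^2t/B,\ Lt)$, with compact spectrum and with $|\psi|\ge1$ on $\mathcal B$. Write $\psi_c=\psi(\cdot-c)$.

Near both blocks, $\nabla b=(2j,-j^2/B)+O(L)$. So the spectra of $\psi_cu_F$ and $\psi_cu_{F'}$ lie in sets $\Sigma,\Sigma'$ given by the following conditions: $\xi=O(1)$, $\kappa=b+O(L)$, and $\eta$ is within $O(1)$ of the values of $j$ for that block.

For every $Z\in\mathbb R^3$, the set $\Sigma\cap(Z-\Sigma')$ has volume $O(L)$. This is trivial for bounded $L$. For large $L$ and fixed $\xi$, the function $b(\eta,\xi)+b(Z_1-\eta,Z_2-\xi)$ has $\eta$-derivative of size $\asymp L$ and must equal $Z_3+O(L)$. This confines $\eta$ to an interval of length $O(1)$.

By the Plancherel and Cauchy–Schwarz inequalities,

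$$\|\psi_c^2u_Fu_{F'}\|_2\lesssim L^{1/2}\|\psi_cu_F\|_2\|\psi_cu_{F'}\|_2\lesssim L^{1/2}\sum_{k\in F\cup F'}\|\psi_cu_k\|_2^2 .$$

Hence

$$\int_{c+\mathcal B}|u_Fu_{F'}|V\lesssim\sum_{k\in F\cup F'}\|\psi_cu_k\|_2^2\Big(\frac1{|\mathcal B|}\int_{c+\mathcal B}V^2\Big)^{1/2}.$$

Integrate in $c$, divide by $|\mathcal B|$ and use Jensen's inequality. This gives

$$\int|u_Fu_{F'}|V\lesssim\sum_{k\in F\cup F'}\int|u_k|^2(V^2*\pi)^{1/2},$$

where $\pi$ is a probability density with $\int(1+\|z\|)^N\pi(z)\,dz\lesssim1$.

By (3.2) with $r=2$ and Jensen's inequality again, we may replace $\pi$ by $\pi*w_k^N\lesssim w_k^N$. Sum over the products. Q.E.D.

## 4. Proof of Theorem 3

Let $u_i$ be finitely many nonzero pieces with a common $\theta>B^{-p}$, and let $u_{ik}$ be their children. Put

$$S=\Big(\sum_i|u_i|^2\Big)^{1/2},\qquad S_1=\Big(\sum_{i,k}|u_{ik}|^2\Big)^{1/2}.$$

The main step is to show that

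$$\|S_1\|_1\lesssim\ell^C\|S\|_1. \tag{4.1}$$

We weight each child by the typical size of $S_1$ around it, in the spirit of the atomic decomposition of Chang and Fefferman (1980). With $M=M_{\theta'}$, let

$$A_{ik}=(S_1^{1/2}*w_{ik})^2,\qquad W_i=\max_kA_{ik},\qquad\mathcal E=\sum_i\int|u_i|^2/W_i .$$

For each $t$, the weight $1/W_i$ satisfies the hypothesis of Lemma 3.5. Also $W_i\le W:=(MS_1^{1/2})^2$, and $\|W\|_1\lesssim\ell^4\|S_1\|_1$ by Lemma 3.3. Therefore

$$\mathcal E\gtrsim\int S_1^2/W\ge\|S_1\|_1^2/\|W\|_1\gtrsim\ell^{-4}\|S_1\|_1. \tag{4.2}$$

In the other direction, since $\sum_i\int|u_i|^2/S=\|S\|_1$, Hölder's inequality gives

$$\mathcal E\le\mathcal E_1^{4/5}\|S\|_1^{1/5},\qquad\text{where }\mathcal E_1=\sum_i\int|u_i|^2W_i^{-5/4}S^{1/4}.$$

Apply Lemma 3.6 with $N=24$. Since $A_{ik}^{-5/2}(z+z')\le(1+|z'|_{ik})^{20}A_{ik}^{-5/2}(z)$, we get

$$\mathcal E_1\lesssim\ell\sum_{i,k}\int|u_{ik}|^2A_{ik}^{-5/4}(MS^{1/2})^{1/2}.$$

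By (3.2) with $r=4/7$, and Hölder's inequality with exponents $7/2$ and $7/5$,

$$|u_{ik}|^2A_{ik}^{-5/4}\lesssim\big(|u_{ik}|^2S_1^{-5/4}\big)*w_{ik}.$$

Move the convolution to the other factor and sum over $i,k$. By Jensen's inequality and Lemma 3.3,

$$\mathcal E_1\lesssim\ell\int S_1^{3/4}(MMS^{1/2})^{1/2}\lesssim\ell^3\|S_1\|_1^{3/4}\|S\|_1^{1/4}.$$

Thus $\mathcal E\lesssim\ell^3\|S_1\|_1^{3/5}\|S\|_1^{2/5}$. Together with (4.2), this proves (4.1).

Now let $g$ be as in Theorem 3. Split it into $O(B)$ parts with spectra in bands $|\xi/\xi_0-1|\le1/B$, where $\xi_0\asymp\Lambda$. The multipliers are uniformly bounded on $L^1$ and commute with $U_t$, so at the cost of a factor $B$ we may treat one part. After a dilation its band is $|\xi-1|\le1/B$, and the time interval is $\xi_0J$, with midpoint $t_0$, say.

Take a Schwartz function $\chi$ with spectrum in $[-1,1]$ and with $|\chi|\ge1$ on $[-1,1]$. Then

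$$u(\cdot,t)=\chi((t-t_0)/T)\,U_tg$$

is a $(0,1)$-piece. We have $\|U_tg\|_1\lesssim(1+|t|)^2\|g\|_1$, and $|t-t_0|\gtrsim BT$ outside $\xi_0J$. So for every fixed $N$,

$$\|u\|_1\lesssim\int_{\xi_0J}\|U_tg\|_1\,dt+B^{-N}\|g\|_1. \tag{4.3}$$

Let $u_i=\chi((t-t_0)/T)U_tg_i$ be the descendants of $u$ in generation $p$, where $\theta=T^{-1/2}$. Let $S$ be their square function. By (4.1), $\|S\|_1\lesssim\ell^{Cp}\|u\|_1$.

It remains to return to time $0$. Let $u_i$ be an $(\omega,\theta)$-piece and let $|t-t_0|\le T$. The multiplier of $U_{-t}$ is

$$e\big(-t(2\omega\eta-\omega^2\xi)\big)\ e\big(-t(\eta-\omega\xi)^2/\xi\big).$$

The first factor shifts the argument by $t(-2\omega,\omega^2)$. Since $|t|\theta^2\lesssim B$, the second has derivatives of order $j$ of size $O(B^j)$ in the variables $(\eta-\omega\xi)/\theta$ and $B(\xi-1)$. Apply (3.1) to $g_i=U_{-t}U_tg_i$ in the dual coordinates, and average over $|t-t_0|\le T$. The result is

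$$|g_i|^{2/3}\lesssim B^C\big(|u_i|^{2/3}*w_i\big)(\cdot,0).$$

Put $A_i=(S^{1/2}*w_i)^2(\cdot,0)$. Hölder's inequality gives

$$|g_i|^2/A_i\lesssim B^C\big((|u_i|^2/S)*w_i\big)(\cdot,0).$$

The integral of $w_i$ over any plane of constant $t$ is $O(1/T)$. Using this and Lemma 3.3,

$$\sum_i\int|g_i|^2/A_i\lesssim B^CT^{-1}\|S\|_1,\qquad\int\max_iA_i\lesssim\ell^4T^{-1}\|S\|_1 .$$

Apply Lemma 3.5 in each generation, taking for $V$ the reciprocal of the maximum of the $A_i$ over the descendants of the function being split. This gives

$$\int|g|^2/\max_iA_i\lesssim\sum_i\int|g_i|^2/A_i .$$

By the Cauchy–Schwarz inequality, then, $\|g\|_1\lesssim B^C\ell^{Cp}T^{-1}\|u\|_1$.

Insert (4.3), absorb its last term, and undo the dilation. The total loss is $B^C\ell^{Cp}$, which is $O(\Lambda^\varepsilon)$ if $p$ is large enough. This proves Theorem 3.

## 5. The Floor and the Lower Bounds

Fix $P_n$. Let $\mu=P_n-P$, and let $\Delta$ be the supremum of $|\mu|$ over $\mathcal C(\alpha,d,K)$. Put $\tau=n^{-1/(d+1)}$ and $M=n^\varepsilon$, with $\varepsilon$ small. Write $a\lessapprox b$ for $a\lesssim M^Cb$ with $C=C(\alpha,d)$. We must prove

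$$\tau^{(d+3)/2}\lessapprox\Delta,\qquad\text{and}\qquad\tau^{5/2-1/\alpha}\lessapprox\Delta\quad\text{if }d=2,\ \alpha>2. \tag{5.1}$$

We may assume $\Delta\le\tau$. Then at most $2n\tau$ of the points have $y\le\tau$. This is where equal weights are used.

Let $\chi$ be smooth, supported in $[-1,1]$, and equal to $1$ on $[-1/2,1/2]$. Given $H\le1$ and $Y\le cH^\alpha$, put $\nu=\chi(y/Y)\mu$. Let $\tilde\nu$ be its image under $(x,y)\mapsto(x/H,y/Y)$.

Call $q$ a *base function* if $q$ and its derivatives of order at most $\alpha+1$ are bounded by $C_0$. Here $C_0=C_0(\alpha,d)$ is large enough for the two constructions below. The constant $c>0$ is then chosen small in terms of $C_0$ and $K$.

**(5.2) Lemma.** *Let $h\le1$ and $\delta\le h^\alpha$. Let $\phi(x,z)$ be smooth, vanish for $|z|\ge\delta$, and satisfy $|\partial_x^i\partial_z^j\phi|\lesssim h^{-|i|}\delta^{-j}$ for $|i|+j\le\alpha+2$. Then for every base function $q$,*

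$$\Big|\int\phi(x,y-q(x))\,d\tilde\nu\Big|\lesssim\Delta .$$

*Proof.* We may take $\phi$ real and absorb the factor $\chi(z+q(x))$ into it. For a small constant $c'$ and $|a|\le\delta$, the equation $z-c'\delta\phi(x,z)=a$ has a unique solution $z_a(x)$. By the implicit function theorem, $|\partial^iz_a|\le\delta h^{-|i|}$ for $|i|\le\alpha+1$.

So both $Y(q+z_a)(x/H)$ and $Y(q+a)(x/H)$ have $\alpha$-norm at most $K$. Now integrate the identity

$$c'\delta\phi(x,z)=\int_{-\delta}^\delta\big(1_{\{z\le z_a(x)\}}-1_{\{z\le a\}}\big)\,da .\qquad\text{Q.E.D.}$$

Next we construct a test function. Let $\sigma\in\mathbb R^{d-1}$ with $|\sigma|\le M^{-4}$. Tile space by boxes with horizontal sides $M^3\tau$ and height $M^{-3d}\tau^2$, and shear the tiling by $(x,y)\mapsto(x,y+\sigma\cdot x)$.

Each tile has volume $1/(M^3n)$, so most of the tiles inside $I^{d-1}\times(0,\tau)$ contain none of the points. Let $F_0$ be the sum of affine copies of a fixed smooth nonnegative bump, one in each such empty tile. Then $-\int F_0\,d\mu\gtrsim\tau$.

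Since $\mu$ vanishes below the floor, we are free to change $F_0$ there. For a large fixed integer $r$ put

$$F(x,y)=\sum_{j=0}^r(-1)^j\binom rjF_0(x,y+j\tau).$$

Then $\int F\,d\mu=\int F_0\,d\mu$, and $F$ is bounded and supported in $|y|\le r\tau$. As $F$ is an $r$-th difference, its smooth projection onto the frequencies $|\xi|\lesssim1/(M\tau)$ is uniformly $O(M^{-r})$.

Put $v=1/(M^2\tau)$. By smoothness, removing the frequencies with $|\eta+\sigma\xi|\gtrsim v$ or $|\xi|\gtrsim M^{3d+1}\tau^{-2}$ also changes $F$ by $O(M^{-r})$. Thus, for $r$ large enough,

$$F=\sum_\rho k_\rho*F+O(n^{-2}).$$

Here $\rho$ runs dyadically from $1/(M\tau)$ to $M^{3d+1}\tau^{-2}$. The transform $\hat k_\rho$ is a fixed real, even, smooth function of $((\eta+\sigma\xi)/v,\ \xi/\rho)$, supported where

$$|\eta+\sigma\xi|\le v,\qquad\rho/2\le|\xi|\le2\rho .$$

Put $s=v/\rho\le1/M$. Only small slopes $|\eta/\xi|\le|\sigma|+2s$ remain, and this is what the floor has gained us.

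The function $k_\rho*F$ decreases rapidly in $|y|/(M\tau)$. So if for each $\rho$ we choose $H\le1$ and $Y$ with $cM^2\tau\le Y\le cH^\alpha$, and form the corresponding $\nu$, then

$$\tau\lesssim\sum_\rho\mathcal I_\rho,\qquad\text{where }\mathcal I_\rho=\Big|\int F\,(k_\rho*\nu)\Big|. \tag{5.3}$$

We estimate $\mathcal I_\rho$ in two ways, with hyperplanes and with parabolas. Fix a smooth even $\kappa\ge0$ supported in $[-1/20,1/20]$ and not identically zero. Then $\hat\kappa>0$ on $[-3,3]$. Write $\tilde\rho=\rho Y\ge cM$.

**(5.4) Lemma.** *If $s\le Y/H$, $|\sigma|\le Y/H$ and $vH\ge M$, then*

$$\mathcal I_\rho\lesssim\Delta\,\rho^{(d+1)/2}Y^{d/2}\tau^{1/2}+n^{-2}.$$

*Proof.* Write $\nu=\sum_j\nu_j$, $j\in\mathbb Z^{d-1}$, using a smooth partition of unity in $x$ supported on the cubes $H(j+[-1,1]^{d-1})$. For $|b|\le3Y/H$ let

$$R_j(a,b)=\int\kappa\big(\rho(y-a-b\cdot(x-Hj))\big)\,d\nu_j,\qquad\Delta_j=\sup_{a,b}|R_j(a,b)| .$$

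Then $R_j=0$ unless $|a|\lesssim Y$.

For $j$ in one residue class modulo $10$, one base function can agree, over all the rescaled cubes, with the respective maximizing affine functions. Lemma 5.2, with $h=1$, $\delta=1/\tilde\rho$ and suitable signs, gives $\sum_j\Delta_j\lesssim\Delta$.

The Fourier transform of $R_j$ in $a$ has modulus $\rho^{-1}|\hat\kappa(\xi/\rho)\hat\nu_j(-b\xi,\xi)|$. So by Plancherel's theorem,

$$\|k_\rho*\nu_j\|_2^2\lesssim\rho^{d+1}\|R_j\|_2^2\lesssim\rho^{d+1}Y(Y/H)^{d-1}\Delta_j^2 .$$

Within horizontal distance $H$ of the $j$-th cube, $\int F^2\lesssim H^{d-1}\tau$. Beyond that distance, $k_\rho*\nu_j$ has $L^1$ norm at most $O(n^{-2})$ times the total variation of $\nu_j$, because $vH\ge M$. Apply the Cauchy–Schwarz inequality and sum over $j$. Q.E.D.

For Theorem 2(a) take $\sigma=0$, $H=1$ and $Y=\max(s,M^2\tau)\lessapprox1/(\rho\tau)$. The main term in Lemma 5.4 is then

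$$\lessapprox\Delta\rho^{1/2}\tau^{(1-d)/2}\lessapprox\Delta\tau^{-(d+1)/2}.$$

With (5.3) this gives the first part of (5.1), and completes the proof of Theorem 2.

From now on let $d=2$ and $\alpha>2$.

**(5.5) Lemma.** *Suppose $s\le Y/H$, and let $h=\max(sH/Y,\ \tilde\rho^{-1/\alpha})$. Then the average of $\|k_\rho*\nu\|_1$ over $|\sigma|\le Y/H$ is $O(\tilde\rho^{3/2+\varepsilon}h\Delta)$.*

*Proof.* Work in the rescaled coordinates, where $\sigma$ ranges over $[-1,1]$. Let $\psi$ be smooth, supported in $[-11,11]$, and equal to $1$ on $[-10,10]$. For $1\le b\le2$ put

$$T_{\sigma,b}(x_0,y_0)=\int\psi\Big(\frac{x-x_0}h\Big)\,\kappa\Big(\tilde\rho\big(y-y_0-\sigma(x-x_0)-b(x-x_0)^2\big)\Big)\,d\tilde\nu .$$

For $|\sigma|\le1$ this vanishes unless $|y_0|\le260$. We claim that

$$\int_{-1}^1\|T_{\sigma,b}\|_1\,d\sigma\lesssim h\Delta. \tag{5.6}$$

Let $j$ run over one residue class modulo $100$. Given $|a|\le300$ and $|a'|\le5$, choose a base function $q$ equal to $a+a'(x-j)+b(x-j)^2$ on each $[j-20,j+20]$. For $0\le u<30h$, let $x_0$ run over the points of $u+30h\mathbb Z$ in the intervals $[j,j+1]$. Lemma 5.2, with $\delta=1/\tilde\rho$ and suitable signs, gives

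$$\sum_{x_0}|T_{q'(x_0),b}(x_0,q(x_0))|\lesssim\Delta .$$

Integrate in $a$, $a'$ and $u$. For each $x_0$, the map $(a,a')\mapsto(q(x_0),q'(x_0))$ has Jacobian $1$ and covers $[-260,260]\times[-1,1]$. Summing over the residue classes proves (5.6).

Now fix $\sigma$, and push $\tilde\nu$ forward by

$$(x,y)\mapsto\big(x/h,\ (y-\sigma x)/h^2\big).$$

Put $\Lambda=\tilde\rho h^2$. Since $\Lambda\ge\tilde\rho^{1-2/\alpha}$, it tends to infinity with $n$. The measure $k_\rho*\nu$ acquires a density $2\operatorname{Re}g$, where $g$ is a Schwartz function with spectrum in $\{\Lambda/2\le\xi\le2\Lambda,\ |\eta|\le\Lambda\}$.

In the new coordinates $T_{\sigma,b}$ has $L^1$ norm $h^{-3}\|T_{\sigma,b}\|_1$. It is the correlation of the new measure with $\psi(x)\kappa(\Lambda(y-bx^2))$, whose Fourier transform is

$$\Lambda^{-1}\hat\kappa(\xi/\Lambda)\int\psi(x)e(-\eta x-b\xi x^2)\,dx=\Lambda^{-3/2}\,e\Big(\frac{\eta^2}{4b\xi}\Big)\,A_{\Lambda,b}(\eta/\Lambda,\xi/\Lambda).$$

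Near the spectrum of $g$, the stationary point $-\eta/(2b\xi)$ lies where $\psi=1$. By stationary phase, $A_{\Lambda,b}$ converges there, with all derivatives and uniformly in $b$, to a nonvanishing function as $\Lambda\to\infty$. Its reciprocal, times a smooth cutoff, is therefore a uniformly bounded multiplier on $L^1$. Hence

$$\|U_{-1/(4b)}\,g\|_1\lesssim\Lambda^{3/2}h^{-3}\|T_{\sigma,b}\|_1=\tilde\rho^{3/2}\|T_{\sigma,b}\|_1 .$$

Apply Theorem 3 with $J=[-1/4,-1/8]$, integrate in $\sigma$, and use (5.6). Q.E.D.

To finish, let $\sigma_0=c(M^2\tau)^{1-1/\alpha}$, which is less than $M^{-4}$, and let $|\sigma|\le\sigma_0$. For each $\rho$ choose

$$H=\big(\max(s,\sigma_0)/c\big)^{1/(\alpha-1)},\qquad Y=cH^\alpha .$$

Then $Y/H=\max(s,\sigma_0)$, $(M^2\tau)^{1/\alpha}\le H\le1$, and $vH\ge M$. These choices do not depend on $\sigma$.

If $s\ge\sigma_0$, use Lemma 5.4. Since $\rho\le1/(s\tau)$, its main term is

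$$\lesssim\Delta\tau^{-1}s^{-1/2}H\asymp\Delta\tau^{-1}H^{(3-\alpha)/2}\le\Delta\tau^{-3/2+1/\alpha}.$$

The last step uses $H\le1$ if $2<\alpha\le3$, and $H\ge\tau^{1/\alpha}$ if $\alpha>3$.

If $s<\sigma_0$, use $\mathcal I_\rho\lesssim\|k_\rho*\nu\|_1$ and Lemma 5.5. Here $\tilde\rho\lessapprox1/\tau$ and $\tilde\rho\,sH/Y=vH\lessapprox\tau^{-1+1/\alpha}$. Thus

$$\tilde\rho^{3/2}h=\max\big(\tilde\rho^{1/2}vH,\ \tilde\rho^{3/2-1/\alpha}\big)\lessapprox\tau^{-3/2+1/\alpha}.$$

Insert these bounds in (5.3), averaging over $\sigma$. There are $O(\log n)$ values of $\rho$, so

$$\tau\lessapprox\Delta\,\tau^{-3/2+1/\alpha}.$$

This is the second part of (5.1). Since $n\tau^{5/2-1/\alpha}=n^{1/6+1/(3\alpha)}$, Theorem 1 is proved.

## References

1. Alexander, R.: Geometric methods in the study of irregularities of distribution. Combinatorica **10**, 115–136 (1990)
2. Bakhvalov, N.S.: On approximate calculation of multiple integrals (in Russian). Vestnik Mosk. Univ. Ser. Mat. Mekh. Astron. Fiz. Khim., no. 4, 3–18 (1959)
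3. Beck, J.: On the discrepancy of convex plane sets. Monatsh. Math. **105**, 91–106 (1988)
4. Beck, J., Chen, W.W.L.: Irregularities of Distribution. Cambridge: Cambridge University Press 1987
5. Beretti, T.: The Fourier transform of planar convex bodies and discrepancy over intervals of rotations. arXiv:2408.15412 (2024)
6. Brandolini, L., Travaglini, G.: Irregularities of distribution and geometry of planar convex sets. arXiv:2104.12017 (2021)
7. Carbery, A., Iliopoulou, M., Wang, H.: Some sharp inequalities of Mizohata–Takeuchi-type. Rev. Mat. Iberoam. **40** (2024)8. Chang, S.-Y.A., Fefferman, R.: A continuous version of duality of $H^1$ with BMO on the bidisc. Ann. of Math. **112**, 179–201 (1980)
9. Colzani, L., Gigante, G., Travaglini, G.: Trigonometric approximation and a general form of the Erdős–Turán inequality. Trans. Amer. Math. Soc. **363**, 1101–1123 (2011)
10. Córdoba, A.: The Kakeya maximal function and the spherical summation multipliers. Amer. J. Math. **99**, 1–22 (1977)
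11. Dudley, R.M.: Empirical and Poisson processes on classes of sets or functions too large for central limit theorems. Z. Wahrsch. Verw. Gebiete **61**, 355–368 (1982)
12. Guth, L., Wang, H., Zhang, R.: A sharp square function estimate for the cone in $\mathbb R^3$. Ann. of Math. **192**, 551–581 (2020)
13. Mockenhaupt, G., Seeger, A., Sogge, C.D.: Wave front sets, local smoothing and Bourgain's circular maximal theorem. Ann. of Math. **136**, 207–218 (1992)
14. Schmidt, W.: Irregularities of distribution IX. Acta Arith. **27**, 385–396 (1975)
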